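\documentclass[11pt,twoside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{lmodern,amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Sharp commutation with a multiplicative term]{Sharp $\mathbb{L}_p$ and entropic commutation for the carr\'e du champ with a multiplicative term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(Q_t)$ be generated by $\Delta-\nabla U\cdot\nabla$ on a complete manifold, with $e^{-U}$ a smooth probability density, and let $\Gamma^W(f)=|\nabla f|^2+W^2f^2$, with $W^2$ smooth. For each $1\le p<\infty$ we compute the best rate in the commutation between $Q_t$ and $(\Gamma^W)^{p/2}$ on bounded smooth functions. We also characterise the associated local Beckner and logarithmic Sobolev inequalities. No growth condition on $W$ or on the curvature is needed. The quadratic case is an equivalence of Roberto and Zegarlinski. In contrast with the case $W=0$, commutation for one exponent need not imply it for any smaller one, even up to a constant.
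\end{abstract}

\maketitle

This note determines when, and at what exact rate, a reversible diffusion semi-group commutes in $\mathbb{L}_p$ with the operator $f\mapsto(\nabla f,Wf)$. Roberto and Zegarlinski \cite{RZ} treated $p=2$, with inhomogeneous diffusions in view, and pointed out the lack of a clean statement for $p=1$. We extend their main theorem to all $p\in[1,\infty)$ (Theorem \ref{th:p}) and to entropies (Theorem \ref{th:q}), with explicit necessary and sufficient conditions. We then show that different exponents give different properties (Theorem \ref{th:no}).

Throughout, $M$ is a complete connected Riemannian manifold without boundary, of dimension $n$, for instance $\R^n$. The potential $U$ is smooth and $\mu(dx)=e^{-U}dx$ is a probability measure. We write $L=\Delta-\nabla U\cdot\nabla$, $Q_t=e^{tL}$ and $R=\mathrm{Ric}+\Hess U$. Thus $\Gamma(f,g)=\nabla f\cdot\nabla g$ and $\Gamma_2(f)=|\Hess f|^2+R(\nabla f,\nabla f)$. Let $W\ge0$ be any function such that $W^2$ is smooth. As in \cite{RZ}, put
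\[
\Gamma^W(f,g)=\Gamma(f,g)+W^2fg,\qquad \Gamma_2^W(f)=\tfrac12L\Gamma^W(f)-\Gamma^W(f,Lf),\qquad Df=(\nabla f,Wf),
\]
so that $|Df|^2=\Gamma^W(f):=\Gamma^W(f,f)$. We set $p'=p/(p-1)$.

We use standard facts on heat semi-groups and parabolic regularity \cite{Gr,Li}. One has $Q_t1=1$, and $Q_t$ is a contraction of $\mathbb{L}_2(\mu)$ with a smooth positive kernel. For bounded $g$, $Q_tg\to\mu(g)$ pointwise as $t\to\infty$. If moreover $g$ is smooth near $x$, then $Q_tg(y)$ is smooth in $(t,y)$ near $(0,x)$. Finally, a bounded and pointwise convergent sequence of solutions of a locally fixed parabolic equation converges in $C^1_{\mathrm{loc}}$ at positive times. The same holds if a constant potential in the equation converges.

For $W=0$, the condition $\Gamma_2\ge\rho\Gamma$ of Bakry and Emery \cite{BE} is equivalent to $|\nabla Q_tf|^p\le e^{-p\rho t}Q_t(|\nabla f|^p)$ for any one $p\ge1$. It is also equivalent to the local Poincar\'e inequality and to the local log-Sobolev inequality. That $p=2$ implies $p=1$ is Bakry's self-improvement, see \cite[Chapter 5]{ane} and \cite{BGL}; further equivalent inequalities are given in \cite{DMMR}. For general $W$ on $\R^n$, Theorem 1 of \cite{RZ} states that $\Gamma_2^W\ge\rho\Gamma^W$ is equivalent to $\Gamma^W(Q_tf)\le e^{-2\rho t}Q_t\Gamma^W(f)$, and to a local Poincar\'e inequality with an extra term, for sufficiently regular functions. Theorem 3 of that paper is a sufficient condition, and its Proposition 6 bounds $|\nabla Q_tf|+WQ_tf$ for $f\ge0$ and Lipschitz $W$. Qiu \cite{Qiu} treats the functional $W^2f^2$, under a hypothesis that allows one to exchange $L$ and $Q_t$. For constant $W$, sufficient conditions for estimates with exponent $p$ are classical \cite{BL}.\footnote{The bibliography of \cite{DMMR} lists a further work, \emph{The Bakry-Emery calculus for multiplication operators of order zero}, which we have not been able to consult.}

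To state the result, let $x$ satisfy $W(x)>0$ and put $a=\nabla\log W(x)$. For a unit vector $e\in T_xM$ and real $c,s$ with $c^2+s^2=1$ and $s\ne0$, write $a_e=a\cdot e$ and
\begin{equation}\label{eq:K}
\begin{aligned}
K_p={}&c^2R(e,e)+2csWa_e+s^2\frac{LW}{W}+\frac{p-1}{(p-1)c^2+s^2}\,(cW+sa_e)^2\\
&+\frac{pc^2+2(p-1)s^2}{pc^2+2s^2}\,s^2\left(|a|^2-a_e^2\right).
\end{aligned}
\end{equation}
Let $\kappa_p(x)$ be the infimum of $K_p$ over $e,c,s$. If $W(x)=0$, let $\kappa_p(x)$ be the smallest eigenvalue of $R(x)$. Finally set $\rho_p=\inf_M\kappa_p\in[-\infty,\infty)$.

\begin{theorem}\label{th:p}
Let $1\le p<\infty$ and $\rho\in\R$. These three statements are equivalent.

\smallskip
$(i)$ For every smooth $f$, on the set $\{\Gamma^W(f)>0\}$,
\[
\Gamma_2^W(f)+(p-2)\,\Gamma\Big(\sqrt{\Gamma^W(f)}\Big)\ge\rho\,\Gamma^W(f).
\]

$(ii)$ For every bounded smooth $f$ and every $t\ge0$,
\[
\Gamma^W(Q_tf)^{p/2}\le e^{-p\rho t}\,Q_t\big(\Gamma^W(f)^{p/2}\big).
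\]

$(iii)$ $\rho\le\rho_p$.
\end{theorem}

\begin{remark}
The right-hand side of $(ii)$ may be infinite. Truncating the values of $f$ does not increase $|Df|$, so $(ii)$ extends to all smooth $f\in\mathbb{L}_2(\mu)$. By $(i)$, $\rho_p$ is non-decreasing in $p$. It does not depend on $p$ when $W\equiv0$.

At a formal level, the equivalence of $(i)$ and $(ii)$ is an instance of Monmarch\'e's generalised $\Gamma$ calculus \cite[Lemma 1]{Mon}. That calculus assumes an algebra of functions which is stable under all the operations involved, and on which $L$ and $Q_t$ commute. No such algebra is given here, and nothing is assumed that would make $WQ_tf$ integrable. The new points are the exact value $\rho_p$ and the validity of the equivalence without any condition at infinity on $W$ or $R$.
\end{remark}

We replace the usual interpolation along $Q_t$ by a maximum principle for a killed semi-group. The killing rate blows up at the boundary of a compact set, and it does not depend on $W$. The device is related to the localisation by time change of \cite{TW}. The estimate $(b)$ below, which uses reversibility, is of the classical Agmon type.

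Fix $o\in M$, $g\in C_c^\infty(M)$ and an integer $m\ge3$. Let $0<\eps\le1/(2m)$ be so small that $\operatorname{supp}g\subset B(o,1/\eps)$. By completeness there is $\psi\in C_c^\infty(M)$ with
\[
0\le\psi\le1/\eps,\qquad|\nabla\psi|\le\eps,\qquad\psi=1/\eps\ \text{ on }B(o,1/\eps).
\]
Put $\Omega=\{\psi>0\}$ and $k=\psi^{-2}$.

\begin{lemma}\label{lem:loc}
There is a smooth solution $u$ of $\partial_tu=Lu-ku$ on $[0,\infty)\times\Omega$, with $u_0=g$ and $|u|\le\|g\|_\infty$, non-negative if $g$ is, such that:

$(a)$ on each interval $[0,T]$, $|u|\le C\psi^m$ and $|\nabla u|\le C\psi^{m-1}$, where $C$ may depend on $\eps$;

$(b)$ $\|\psi^{-r}u_t\|_{\mathbb{L}_2(\Omega,\mu)}\le\eps^r\|g\|_2$ for $0\le r\le m$ and $t\ge0$;

$(c)$ for $t>0$, $u_t\to Q_tg$ in $C^1_{\mathrm{loc}}(M)$ as $\eps\to0$.
\end{lemma}

\begin{proof}
Exhaust $\Omega$ by smooth relatively compact open sets $\Omega_j\supset\operatorname{supp}g$, and let $u^j$ solve the equation in $\Omega_j$ with Dirichlet conditions. The solutions with data $g_+$ and $g_-$ increase with $j$. Hence $u^j$ converges to a solution $u$ with $|u|\le\|g\|_\infty$, which is smooth up to $t=0$ by interior regularity.

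Since $m(m-1)\eps^2\le1/4$,
\[
(L-k)\psi^m\le\psi^m\left(m\|L\psi\|_\infty\psi^{-1}-\tfrac34\psi^{-2}\right)\le A\psi^m
\]
for some constant $A$. The maximum principle gives $|u^j|\le\eps^m\|g\|_\infty e^{At}\psi^m$, which is the first bound in $(a)$. For the second it is enough to consider points $x$ where $r=\psi(x)$ is small. On $B(x,r)$ we have $r/2\le\psi\le3r/2$, $r^2k\le4$ and $g=0$. In particular $u$, extended by $0$ to negative times, is a solution on this ball. As $\overline\Omega$ is compact, the interior gradient estimate on the cylinder $(t-r^2,t]\times B(x,r)$ holds with a uniform constant. It gives $|\nabla u_t(x)|\le Cr^{-1}r^m$.

For $(b)$, an integration by parts on $\Omega_j$ yields
\[
\frac12\frac{d}{dt}\int\psi^{-2r}(u^j)^2d\mu=-\int|\nabla(\psi^{-r}u^j)|^2d\mu+\int\left(r^2|\nabla\psi|^2-1\right)\psi^{-2r-2}(u^j)^2d\mu\le0.
\]
We conclude by Fatou's lemma, since $\psi=1/\eps$ on the support of $g$.

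For $(c)$ we treat $g_+$ and $g_-$ separately, so suppose $g\ge0$. Let $B$ be a smooth relatively compact open set containing $\operatorname{supp}g$, with Dirichlet semi-group $Q^B_t$. For small $\eps$ we have $k=\eps^2$ on $B$, hence $e^{-\eps^2t}Q_t^Bg\le u_t\le Q_tg$ there. As $Q^B_tg$ increases to $Q_tg$ when $B$ exhausts $M$, we get pointwise convergence, and then convergence in $C^1_{\mathrm{loc}}$.
\end{proof}

The next statement serves for both Theorem \ref{th:p} and Theorem \ref{th:q}. Fix $1\le q\le p<\infty$. Call $f$ \emph{admissible} if it is smooth, and in addition positive when $q<p$. Set $F(f)=|f|^{q-p}|Df|^p$. Where $F(f)>0$, the derivative of $F$ in the direction $h$ is
\[
F'(f)h=F(f)\left((q-p)\frac hf+p\,\frac{\Gamma^W(f,h)}{\Gamma^W(f)}\right).
\]
When $q=p$, the factor $|f|^{q-p}$ is $1$ and the term in $h/f$ is absent.

\begin{proposition}\label{prop:comp}
For $\lambda\in\R$, the following two properties are equivalent.

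$(A)$ $LF(f)-F'(f)Lf\ge\lambda F(f)$ on $\{F(f)>0\}$, for all admissible $f$.

$(B)$ $F(Q_tf)\le e^{-\lambda t}Q_tF(f)$, for all bounded admissible $f$ and all $t\ge0$.
\end{proposition}

\begin{proof}
Fix an integer $\ell\ge p$. Let $\chi\in C_c^\infty(M)$ be non-zero, with $0\le\chi\le1$ and $|\nabla\chi|\le\eta$. For admissible $f$, put $g=\chi^\ell f$. Then $Dg=0$ on $\{\chi=0\}$, and $|Dg|\le\chi^\ell|Df|+\ell\eta\chi^{\ell-1}|f|$. As $\ell q/p\ge1$,
\begin{equation}\label{eq:cut}
F(g)^{1/p}\le F(f)^{1/p}+\ell\eta|f|^{q/p}\qquad\text{on }\{\chi>0\}.
\end{equation}

Assume $(A)$ and let $f$ be bounded. Let $G$ be the right-hand side of \eqref{eq:cut} multiplied by $\mathbf 1_{\{\chi>0\}}$; it is a bounded function. Take $\delta=0$ if $q=p$, and $\delta\in(0,1]$ if $q<p$. Since $|D(g+\delta)|\le|Dg|+\delta W$,
\begin{equation}\label{eq:init}
F(g+\delta)^{1/p}\le G+\delta^{q/p}W.
\end{equation}
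Let $u$ be given by Lemma \ref{lem:loc} for this $g$, with $m\ge p+3$. Put
\[
v=u+\delta,\qquad w=F(v),\qquad N=|Dv|.
\]
Let $\theta=1$ if $q=p$, and $\theta=u/v\in[0,1]$ otherwise, so that $u=\theta v$ in both cases.

We first derive a differential inequality on $\{w>0\}$. Property $(A)$ is local and $\partial_tv=Lv-ku$, so $(\partial_t-L+\lambda)w\le-F'(v)(ku)$. From $|\nabla k|\le2k/\psi$ we get
\[
\Gamma^W(v,ku)=k|\nabla u|^2+u\nabla u\cdot\nabla k+kW^2uv\ge k\theta\left(N^2-2|v|N/\psi\right).
\]
Using $q\ge1$, it follows that
\[
F'(v)(ku)\ge k\theta|v|^{q-p}N^{p-1}\left(N-2p|v|/\psi\right)\ge-k\theta|v|^q(2p/\psi)^p.
\]
The last step holds because the middle expression is negative only if $N<2p|v|/\psi$. Therefore
\begin{equation}\label{eq:sub}
(\partial_t-L+\lambda)w\le H:=C_0|u|\psi^{-p-2}\quad\text{on }\{w>0\},\qquad C_0=(2p)^p(1+\|f\|_\infty)^{q-1}.
\end{equation}
The error $H$ does not involve $W$. Extended by $0$ outside $\Omega$, it is bounded and continuous on $[0,T]\times M$ by Lemma \ref{lem:loc}$(a)$, and it is locally Lipschitz in $[0,T]\times\Omega$. By Lemma \ref{lem:loc}$(b)$, $\|H_t\|_2\le C_0\eps^{p+2}\|g\|_2$.

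We now compare $w$ with
\[
Z_t=e^{-\lambda t}Q_t(\mathbf 1_\Omega w_0)+Y_t+e^{|\lambda|t}\delta^q\sup_\Omega W^p,\qquad Y_t=\int_0^te^{-\lambda(t-s)}Q_{t-s}H_s\,ds.
\]
The function $Z$ is non-negative and continuous on $[0,T]\times\Omega$, and $Z_0\ge w_0$. By Schauder's estimates it satisfies $(\partial_t-L+\lambda)Z\ge H$ classically in $(0,T]\times\Omega$. By Lemma \ref{lem:loc}$(a)$, $w$ extends continuously to $[0,T]\times\overline\Omega$, with value $\delta^qW^p$ on $\partial\Omega$. If $y=e^{(\lambda-1)t}(w-Z)$ had a positive supremum, this would therefore be attained in $(0,T]\times\Omega$, at a point where $w>0$. There $(\partial_t-L)y\ge0$, while \eqref{eq:sub} gives $(\partial_t-L)y\le-y<0$. Hence $w\le Z$.

It remains to pass to the limit, for a fixed $t>0$. If $q<p$, let $\delta\to0$ with $\eps$ fixed. In both cases \eqref{eq:init} gives
\[
F(u_t)\le e^{-\lambda t}Q_t(G^p)+Y_t
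\]
on $\Omega$ if $q=p$, and on $\{u_t>0\}$ if $q<p$. In the latter case $Q_tg>0$, so $\{u_t>0\}$ contains any given compact set when $\eps$ is small. As $\eps\to0$ we have $\|Y_t\|_2\to0$, hence $Y_t\to0$ almost everywhere along a sequence. By Lemma \ref{lem:loc}$(c)$, $F(Q_tg)\le e^{-\lambda t}Q_t(G^p)$ almost everywhere. Both sides are continuous, so this holds everywhere. Minkowski's inequality now gives
\[
F(Q_tg)^{1/p}\le e^{-\lambda t/p}\left((Q_tF(f))^{1/p}+\ell\eta\|f\|_\infty^{q/p}\right).
\]
By completeness we may let $\chi\to1$ pointwise and $\eta\to0$. Then $Q_tg\to Q_tf$ in $C^1_{\mathrm{loc}}$, and $(B)$ follows.

For the converse, we note that an admissible $f$ can be modified outside a neighbourhood of a given point $x$ so that $f$ and $F(f)$ become bounded. Indeed, take cut-offs $\chi_j$, $j\ge0$, such that the sets $\{\chi_j>0\}$ form a locally finite cover, $\chi_0=1$ near $x$, and the others vanish near $x$. Put $\tilde f=\sum_j\eps_j\chi_j^\ell f$, with $\eps_0=1$ and $\eps_j>0$. This function is positive if $f$ is, and
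\[
F(\tilde f)^{1/p}\le\sum_j\eps_j^{q/p}\sup_{\{\chi_j>0\}}F(\chi_j^\ell f)^{1/p}.
\]
Each supremum is finite by \eqref{eq:cut}, so it suffices to take the $\eps_j$ small. If $F(f)(x)>0$, then $F(\tilde f)$ is smooth near $x$. Differentiating $(B)$ for $\tilde f$ at $t=0$ gives $(A)$ at $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:p}]
For $q=p$, the chain rule gives
\[
LF(f)-F'(f)Lf=p|Df|^{p-2}\left(\Gamma_2^W(f)+(p-2)\Gamma(|Df|)\right).
\]
So $(i)$ and $(ii)$ are equivalent by Proposition \ref{prop:comp} with $\lambda=p\rho$.

Condition $(i)$ at a point $x$ involves only $f(x)$, $\nabla f(x)$ and $S=\Hess f(x)$, which can be prescribed freely. Suppose first that $W(x)>0$. By homogeneity we may take $\nabla f=ce$ and $Wf=s$ at $x$, with $|e|=1$ and $c^2+s^2=1$. By continuity we may assume $s\ne0$. Put $z=\nabla(Wf)=cWe+sa$. From
\[
\tfrac12L(W^2f^2)-W^2fLf=|z|^2+Wf\,(fLW+2\nabla W\cdot\nabla f)
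\]
and $\nabla|Df|=cSe+sz$, the left-hand side of $(i)$ equals
\[
c^2R(e,e)+2csWa_e+s^2\frac{LW}W+|S|^2+|z|^2+(p-2)|cSe+sz|^2.
\]
Complete $e=e_1$ into an orthonormal basis. We minimise over the symmetric matrix $S$. The entries $S_{ij}$ with $i,j\ge2$ are best taken equal to $0$. The last three terms then become
\[
\sum_{i=1}^n\left(\alpha_iS_{i1}^2+z_i^2+(p-2)(cS_{i1}+sz_i)^2\right),\qquad\alpha_1=1,\quad\alpha_i=2\ \ (i\ge2).
\]
As $\alpha_i+(p-2)c^2\ge s^2>0$, the minimum of the $i$-th term over $S_{i1}$ is
\[
\left(1+\frac{\alpha_i(p-2)s^2}{\alpha_i+(p-2)c^2}\right)z_i^2.
\]
For $\alpha_i=1$ and $\alpha_i=2$, these coefficients are the last two fractions in \eqref{eq:K}. Moreover $z_1=cW+sa_e$ and $\sum_{i\ge2}z_i^2=s^2(|a|^2-a_e^2)$. The minimum is thus $K_p$, and $(i)$ holds at $x$ exactly when $\kappa_p(x)\ge\rho$.

If $W(x)=0$, testing $(i)$ with $f(x)=0$ and $S=0$ gives $R(x)\ge\rho$. So $(i)$ implies $(iii)$. Conversely, assume $(iii)$. Then $(i)$ holds on $\{W>0\}$. It also holds in the interior of $\{W=0\}$, because $|S|^2+(p-2)|Se|^2\ge0$. The union of these two sets is dense, and both sides of $(i)$ are continuous on $\{\Gamma^W(f)>0\}$. Hence $(i)$ holds everywhere.
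\end{proof}

Formula \eqref{eq:K} yields criteria that are easy to check.

\begin{corollary}\label{cor}
$(a)$ Suppose that $R\ge\rho$ on $\{W=0\}$ and that
\begin{equation}\label{eq:mat}
\begin{pmatrix}R&\nabla W\\(\nabla W)^T&LW/W\end{pmatrix}\ge\rho\qquad\text{on }\{W>0\}.
\end{equation}
Then, for all bounded smooth $f$ and $t\ge0$,
\[
\sqrt{\Gamma^W(Q_tf)}\le e^{-\rho t}\,Q_t\sqrt{\Gamma^W(f)}.
\]
The converse holds if, at each point of $\{W>0\}$, $\nabla W$ is zero or an eigenvector of $R$. This is the case if $n=1$, or if $U$ and $W$ are radial on $\R^n$.

\smallskip
$(b)$ Let $p>1$, assume $R\ge\rho$, and set $\gamma_p=\inf_{W>0}\left(LW/W-(1+p')|a|^2\right)$. Then
\[
\rho_p\ge\min(\rho,\gamma_p)\quad\text{if }p\le2,\qquad\rho_p\ge\min(\rho,\gamma_p)-9\sup_{W>0}\frac{|a|^4}{W^2}\quad\text{if }p>2.
\]
\end{corollary}

Part $(a)$ applies, for some $\rho$, whenever $R$ and $LW/W$ are bounded below and $\nabla W$ is bounded. These are the hypotheses of \cite[Proposition 6]{RZ}, which therefore imply the square root commutation for $\Gamma^W$ itself, with no sign condition on $f$. The matrix in \eqref{eq:mat} is the one produced by the commutator $[L,D]$, as in \cite[Lemmas 5 and 8]{Mon}. Part $(b)$ with $p=2$ is \cite[Theorem 3]{RZ}.

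\begin{proof}
The quantity $K_1$ is the quadratic form in \eqref{eq:mat}, evaluated at $(ce,s)$, plus the non-negative term $c^2s^2(|a|^2-a_e^2)/(1+s^2)$. This proves the direct part of $(a)$. Conversely, let $\rho_1\ge\rho$. Letting $s\to0$ gives $R\ge\rho$. Choose $e$ to be an eigenvector of $R$ such that $\nabla W\in\R e$. The extra term vanishes, so the form is at least $\rho$ on the plane spanned by $(e,0)$ and $(0,1)$. The matrix splits into this block and the restriction of $R$ to $e^\perp$, whence \eqref{eq:mat}.

For $(b)$, put $\zeta=cW+sa_e$ and $A=(p-1)/((p-1)c^2+s^2)$. Since $2csWa_e=2sa_e\zeta-2s^2a_e^2$,
\begin{equation}\label{eq:low}
K_p\ge c^2R(e,e)+s^2\left(LW/W-2|a|^2\right)+2sa_e\zeta+A\zeta^2,
\end{equation}
with equality if $a\in\R e$. The sum of the last two terms is at least $-s^2|a|^2/A$. If $p\le2$, then $A\ge p-1$, and we conclude because $2+1/(p-1)=1+p'$. If $p>2$, then $A\ge1$, so that sum is non-negative when $|\zeta|\ge2|a|$. Otherwise $|c|W\le3|a|$, and $1/A\le1/(p-1)+9|a|^2/W^2$.
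\end{proof}

\bigskip

We turn to local functional inequalities. For $q\in[1,2]$ and $f>0$, set $I_q(f)=f^{q-2}\Gamma^W(f)$. Let
\[
\Phi_q(r)=\frac{r^q-r}{q(q-1)}\quad(q>1),\qquad\Phi_1(r)=r\log r.
\]

\begin{theorem}\label{th:q}
Let $q\in[1,2]$ and $\rho\in\R$. These three statements are equivalent.

\smallskip
$(i)$ For every tangent vector $\xi$, at every point of $M$,
\[
\tfrac{(q-1)(2-q)}2|\xi|^4+R(\xi,\xi)+\tfrac{q(q-1)}2W^2|\xi|^2+q\,\nabla(W^2)\cdot\xi+\tfrac12L(W^2)\ge\rho\left(|\xi|^2+W^2\right).
\]

$(ii)$ For every bounded smooth $f>0$ and every $t\ge0$, $I_q(Q_tf)\le e^{-2\rho t}Q_tI_q(f)$.

\smallskip
$(iii)$ For every bounded smooth $f>0$ and every $t\ge0$,
\[
Q_t\Phi_q(f)-\Phi_q(Q_tf)+\int_0^tQ_s\left(W^2(Q_{t-s}f)^q\right)ds\le\frac{1-e^{-2\rho t}}{2\rho}\,Q_tI_q(f),
\]
where the fraction stands for $t$ if $\rho=0$.
\end{theorem}

\begin{remark}
For $q=2$ the proof does not use the sign of $f$, and we recover the three statements of \cite[Theorem 1]{RZ}. For $q=1$, $(iii)$ is a local log-Sobolev inequality, and for $1<q<2$ it is of Beckner type. When $q\in\{1,2\}$, condition $(i)$ reads
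\begin{equation}\label{eq:mat2}
\begin{pmatrix}R+(q-1)W^2-\rho&\frac q2\nabla(W^2)\\[2pt]\frac q2\nabla(W^2)^T&\frac12L(W^2)-\rho W^2\end{pmatrix}\ge0.
\end{equation}
If $1\le p\le2$ and $q=3-2/p$, H\"older's inequality gives $(Q_t|Df|^p)^{2/p}\le(Q_tf)^{2-q}\,Q_tI_q(f)$. So the three statements hold for all $\rho\le\rho_p$. In particular the square root commutation implies the log-Sobolev inequality.
\end{remark}

\begin{proof}
Write $I=I_q$ and $\Phi=\Phi_q$. Then $I$ is the functional $F$ of Proposition \ref{prop:comp} with $p=2$. For $f>0$ put $\xi=\nabla f/f$ and $S=\Hess f/f$. The term $f^{q-2}|\nabla f|^2$ of $I$ contributes to $\frac12(LI(f)-I'(f)Lf)$ the quantity
\[
f^q\left(|S|^2-2(2-q)S(\xi,\xi)+\tfrac{(2-q)(3-q)}2|\xi|^4+R(\xi,\xi)\right).
\]
The term $W^2f^q$ contributes $f^q\big(\frac12L(W^2)+q\nabla(W^2)\cdot\xi+\frac{q(q-1)}2W^2|\xi|^2\big)$. Denoting the left-hand side of $(i)$ by $J(\xi)$, we obtain
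\[
\tfrac12\left(LI(f)-I'(f)Lf\right)=f^q\left(|S-(2-q)\,\xi\otimes\xi|^2+J(\xi)\right).
\]
Since $\xi$ and $S$ are arbitrary at a given point, $(i)$ is equivalent to property $(A)$ with $\lambda=2\rho$. (For $q=2$, the inequality passes from positive functions to all functions by evenness and continuity in $f(x)$.) Hence $(i)$ implies $(ii)$.

Next, let $X$ be the diffusion generated by $L$ and put $g_s=Q_{t-s}f$. Then $g_s(X_s)$ is a bounded martingale with bracket $2\int_0^s\Gamma(g_r)(X_r)dr$. For $\delta>0$, It\^o's formula gives
\[
Q_t\Phi(f+\delta)-\Phi(Q_tf+\delta)=\int_0^tQ_s\left((g_s+\delta)^{q-2}\Gamma(g_s)\right)ds.
\]
Let $\delta\downarrow0$ and use monotone convergence. The left-hand side of $(iii)$ is thus equal to $\int_0^tQ_sI(Q_{t-s}f)\,ds$. Under $(ii)$ the integrand is at most $e^{-2\rho(t-s)}Q_tI(f)$, and $(iii)$ follows.

Finally assume $(iii)$, and fix $x$ and a smooth $f>0$. As in the proof of Proposition \ref{prop:comp}, we may assume that $f$ and $I(f)$ are bounded. Let $\chi\in C_c^\infty(M)$ satisfy $0\le\chi\le1$ and $\chi=1$ near $x$. The map $\tau\mapsto\chi I(Q_\tau f)$ is a smooth curve of smooth functions with a fixed compact support. So, at $x$,
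\[
Q_s\left(\chi I(Q_\tau f)\right)=I(f)+sLI(f)+\tau I'(f)Lf+o(s+\tau).
\]
The left-hand side of $(iii)$ is therefore at least $tI(f)+\frac{t^2}2(LI(f)+I'(f)Lf)+o(t^2)$. Its right-hand side is $tI(f)+t^2(LI(f)-\rho I(f))+o(t^2)$. This gives $LI(f)-I'(f)Lf\ge2\rho I(f)$ at $x$, and hence $(i)$.
\end{proof}

\bigskip

One might hope that some form of Bakry's self-improvement survives, perhaps with a worse rate or with a constant in front. This is false, already on the line and for convex $U$.

\begin{theorem}\label{th:no}
Let $1<p_0<\infty$. There are smooth functions $U$ and $W\ge1$ on $\R$, with $0\le U''\le1$ and $\int e^{-U}dx=1$, such that $\gamma_{p_0}\ge-3$ and $\rho_{p_0}\ge-12$, while
\[
\sup\left\{\frac{\Gamma^W(Q_tf)^{p/2}(x)}{Q_t\big(\Gamma^W(f)^{p/2}\big)(x)}\ :\ x\in\R,\ f\in C_c^\infty(\R),\ f\ge0,\ f\not\equiv0\right\}=\infty
\]
for every $p\in[1,p_0)$ and every $t>0$.
\end{theorem}

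For $p_0=2$ this example satisfies the hypotheses of Theorems 1 and 3 of \cite{RZ}. These hypotheses thus imply no commutation for $\sqrt{\Gamma^W(f)}$, nor for the comparable quantity $|\nabla f|+W|f|$.

\begin{proof}
By Jensen's inequality it is enough to treat $1<p<p_0$. Put $r=p_0'$.

We begin with a constant drift. For an integer $j\ge1$, let $Y_t=\sqrt2B_t-jt$, where $B$ is a standard Brownian motion, and let $\omega(x)=e^{-jx/r}$. For $(p,t)$ in the compact set $\mathcal K_j=\{1+1/j\le p\le p_0,\ 0\le t\le j\}$, put
\[
\alpha=p'/r\ge1,\qquad h(x)=e^{\alpha jx},\qquad m=e^{\alpha(\alpha-1)j^2t}\ge1.
\]
Then $(\omega h)^p=h$ and $\E h(Y_t)=m$. Under the probability with density $h(Y_t)/m$, the variable $Y_t$ is Gaussian, with mean and variance bounded on $\mathcal K_j$. So there is $\chi_j\in C_c^\infty(\R)$, with $0\le\chi_j\le1$, such that $\varphi=\chi_jh$ satisfies
\begin{equation}\label{eq:model}
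\E\varphi(Y_t)\ge\tfrac34m,\qquad\E(\omega\varphi)^p(Y_t)\le m\qquad\text{for all }(p,t)\in\mathcal K_j.
\end{equation}
Let $\Lambda_j\ge1$ bound $\varphi$, $|\varphi'|$ and $(\omega\varphi)^p$, uniformly on $\mathcal K_j$. Choose $S_j\ge1$ such that $\operatorname{supp}\chi_j\subset[-S_j,S_j]$ and
\[
\mathbb P\Big(\sup_{t\le j}|Y_t|\ge S_j\Big)\le\frac1{4\Lambda_j}.
\]

We define $U'=b$ and $W(x)=\exp\big(-\frac1r\int_0^xy\big)$, where $b$ and $y$ are smooth odd functions vanishing near $0$. They are built on $[0,\infty)$ in successive stages, always with $0\le b'\le1$ and $|y'|\le1$. Stage $j$ starts with $b=j-1$, $y=0$ and $W\ge1$, and it has three parts.
\begin{enumerate}
\item Raise $b$ to $j$, keeping $y=0$. From then on $b=j$ until the stage ends.
\item Lower $y$ to $-1/j$, and keep it there on an interval of length $T_j$.
\item Raise $y$ to $j$, keep it there on an interval $[x_j-S_j,x_j+S_j]$, and lower it to $0$.
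\end{enumerate}
The function $W$ does not decrease in the first two parts, and the profile of $y$ in the third part does not depend on $T_j$. We may thus take $T_j$ so large that $W\ge\max(j^2,\Lambda_j)$ throughout the third part. Then $e^{-U}$ is integrable, and we normalise it. Moreover $W\ge\max(1,y^2)$ and $y(y-b)\le2$ on $\R$. Since $a=-y/r$,
\[
\frac{LW}W-(1+r)a^2=-\frac{y'+y(y-b)}r\ge-3,\qquad\frac{a^4}{W^2}\le1.
\]
Corollary \ref{cor}$(b)$ gives $\rho_{p_0}\ge-12$.

Now fix $p\in(1,p_0)$ and $t>0$, and take $j$ so large that $(p,t)\in\mathcal K_j$. Put $f=\varphi(\cdot-x_j)$ and $A_j=W(x_j)\ge\Lambda_j$. For $|x|\le S_j$ we have $W(x_j+x)=A_j\omega(x)$. The diffusion started at $x_j$ and driven by $B$ coincides with $x_j+Y$ until $|Y|$ reaches $S_j$. So, for a function with values in $[0,\Lambda_j]$, the expectations along the two processes at time $t$ differ by at most $1/4$. With \eqref{eq:model} this gives
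\[
|DQ_tf|(x_j)\ge A_j\,Q_tf(x_j)\ge A_j\left(\tfrac34m-\tfrac14\right)\ge\tfrac12A_jm
\]
and, by Minkowski's inequality,
\[
\left(Q_t(|Df|^p)(x_j)\right)^{1/p}\le\Lambda_j+A_j\left(m+\tfrac14\right)^{1/p}\le3A_jm^{1/p}.
\]
The ratio in the statement is therefore at least $6^{-p}m^{p-1}$. It tends to infinity with $j$, because $\alpha>1$.
\end{proof}

\bigskip

We now compute the rates for the Gaussian example that is used in \cite{RZ} to discuss optimality.

\begin{example}
Let $\mu$ be the standard Gaussian measure on $\R^n$ and $W=\sqrt{1+|x|^2}$. With $\tau=W^{-2}\in(0,1]$,
\[
R=\mathrm{Id},\qquad|\nabla W|^2=1-\tau,\qquad|a|^2=\tau(1-\tau),\qquad LW/W=-1+n\tau+\tau^2.
\]
Corollary \ref{cor}$(a)$ is an equivalence here. The smallest eigenvalue in \eqref{eq:mat} decreases, as $\tau\downarrow0$, to that of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. So in every dimension
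\[
\sqrt{\Gamma^W(Q_tf)}\le e^{\sqrt2\,t}\,Q_t\sqrt{\Gamma^W(f)},
\]
and the rate $\sqrt2$ is optimal.

Let $p>1$. In \eqref{eq:low} choose $e=x/|x|$ and $c/s=-p'|a|/W=O(\tau)$. As $\tau\to0$, this gives $K_p=-1+(n-1-p')\tau+O(\tau^2)$. Hence $\rho_p\le-1$, with strict inequality if $n<1+p'$. On the other hand,
\[
\gamma_p=\inf_{0<\tau\le1}\left(-1+(n-1-p')\tau+(2+p')\tau^2\right).
\]
If $n\ge1+p'$, Corollary \ref{cor}$(b)$ gives $\rho_p=-1$ for $p\le2$. For $p>2$ the same condition forces $n\ge3$, so $\rho_p\ge\rho_2=-1$. Thus
\[
\rho_p=-1\quad\Longleftrightarrow\quad(n-2)(p-1)\ge1.
\]

Finally take $p=2$, $n\in\{1,2\}$ and $\rho=-1-\sigma$ with $\sigma>0$. Condition \eqref{eq:mat2} with $q=2$ becomes
\[
(3+\sigma+|x|^2)(n+1+\sigma+\sigma|x|^2)\ge4|x|^2\qquad\text{for all }x.
\]
Dividing by $|x|^2$ and minimising, we find $\rho_2=-1-\sigma$, where
\[
\sqrt{n+1+\sigma}+\sqrt{\sigma(3+\sigma)}=2.
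\]
So $\rho_2\approx-1.098$ for $n=1$ and $\rho_2\approx-1.023$ for $n=2$. This corrects the rates $-13/12$ and $-1$ stated in these two dimensions in the preprint \cite{RZ}. They come from a slip in the evaluation of $\gamma_2$, whose values are $-5/4$ and $-17/16$. For $n\ge3$ the rate $-1$ found there is correct.
\end{example}

We close with the sign of the rate. It is observed in \cite[Remark 2]{RZ} that $\rho_2>0$ and $W\not\equiv0$ would force $\int W^2d\mu=\infty$. In fact this situation never occurs, and the borderline case is rigid.

\begin{proposition}
Let $1\le p<\infty$ and $W\not\equiv0$. Then $\rho_p\le0$. Equality holds if and only if $W$ is constant and $R\ge-\min(1,p-1)\,W^2$.
\end{proposition}

\begin{proof}
Assume $\rho_p\ge0$. Apply Theorem \ref{th:p}$(ii)$ with $\rho=0$ to some $f\in C_c^\infty(M)$ with $\mu(f)=1$, and let $t\to\infty$. This gives $W^p\le\mu(|Df|^p)$, so $W$ is bounded. The same argument now applies to $f=1$ and gives $W^p\le\mu(W^p)$, so $W$ is constant.

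For a constant $W>0$,
\[
K_p=c^2\left(R(e,e)+\frac{(p-1)W^2}{(p-1)c^2+s^2}\right).
\]
Taking $c=0$ shows that $\rho_p\le0$. The infimum of $(p-1)/((p-1)c^2+s^2)$ over $c,s\ne0$ is $\min(1,p-1)$, which gives the case of equality.
\end{proof}

\end{document}
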